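\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[body={16cm,24cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypo}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathcal P}
\newcommand{\F}{\mathrm F}
\newcommand{\V}{\mathcal V}
\newcommand{\En}{\mathcal E}
\newcommand{\Ham}{\mathcal H}
\newcommand{\mm}{\mathsf m}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
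\DeclareMathOperator{\dive}{div}
\allowdisplaybreaks

\title[Reachability for conservative multiagent systems]{Reachability for conservative multiagent systems with arbitrarily weak controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a crowd of agents in $\R^d$ driven by a mean field Hamiltonian with a confinement of quadratic growth. The interaction force is bounded and Lipschitz, but of arbitrary size. Each agent has a control bounded by $\eps$, or by $\eps(1+|x|)$, which acts on all its variables or, for Newtonian agents, on its momentum only. We prove that a measure in $\prob_2(\R^d)$ is asymptotically reachable in the Wasserstein metric from every initial state if $\eps$ exceeds the amplitude needed to keep it stationary, and from no initial state if $\eps$ is below this amplitude. In particular, every stationary state is globally reachable with arbitrarily weak controls. For $\eps\le1$ above the threshold, we determine when the convergence can be made exponential, and show that the best rate is then of order $\eps$. The key step is the exact controllability between configurations lying in a given ball, in a time which is polynomial in $1/\eps$ and independent of the number of agents.
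\end{abstract}

\maketitle

\section{Introduction}

A large population of identical agents is conveniently described by a curve $t\mapsto\mu_t$ in the space $\prob_2(\R^d)$ of probability measures with finite second moment. Its controlled evolution can be read at two levels.

{\em - Microscopic level}. An agent is carried by a drift $f$, which depends on the whole population, and corrects it by a small control taken in a subspace $E\subset\R^d$:
\begin{equation}\label{eq:micro}
\dot x(t)=f(x(t),\mu_t)+u(t),\qquad u(t)\in E,\quad |u(t)|\le\eps\,(1+|x(t)|)^\vartheta .
\end{equation}
We treat both bounded controls ($\vartheta=0$) and controls of linear growth ($\vartheta=1$).

{\em - Macroscopic level}. The population solves
\begin{equation}\label{eq:macro}
\partial_t\mu_t+\dive(v_t\mu_t)=0,
\end{equation}
where $v_t(x)$ is one of the velocities allowed at $x$ by \eqref{eq:micro}.

\medskip

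Cavagnari and Quincampoix \cite{CQ} ask when such a system can be driven asymptotically to a prescribed measure from every initial state, and at which rate. For general velocity constraints, they give sufficient conditions in terms of a Lyapunov function on $\prob_2(\R^d)$ (cf.\ also \cite{BF,Vol}). The function has to be supplied, and it is hard to find one when the control is too weak to cancel the interaction. Among the results on specific dynamics, \cite{DMR} proves controllability by localized controls in the absence of interactions, and \cite{PR} treats interactions near a reference trajectory. The works \cite{CPRT,CKRT} stabilize particular collective states, such as flocks and mills.

\medskip

Our aim is to answer both questions for \emph{conservative} crowds, whose drift is
\begin{equation}\label{eq:drift}
f(x,\mu)=J\Big(\nabla h(x)+\int_{\R^d}\nabla_xw(x,y)\d\mu(y)\Big),\qquad J^{\mathsf T}=-J .
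\end{equation}
We assume that $h$ is confining with Lipschitz gradient, that $w$ is symmetric with bounded Lipschitz gradient, and that $E$ satisfies a Kalman type condition (Hypothesis \ref{hypo}). No smallness or convexity is required. The main example is the Vlasov equation in a trap, controlled by a force. Let $\eps_*(\bar\nu)\in[0,+\infty]$ be the least amplitude for which the constant curve $\bar\nu$ is admissible. We obtain the following results.
\begin{itemize}
\item \emph{Reaching a state requires no larger amplitude than holding it} (Theorem \ref{thm:main}). If $\eps>\eps_*(\bar\nu)$, then $\bar\nu$ is asymptotically reachable in the metric $W_2$ from all of $\prob_2(\R^d)$, with Lyapunov stability. If $\eps<\eps_*(\bar\nu)$, no trajectory converges to $\bar\nu$, even narrowly. The case of equality is not decided.
\item \emph{The optimal rate} (Theorem \ref{thm:rate}). Let $\eps_*(\bar\nu)<\eps\le1$. An exponential rate common to all initial states can be achieved if and only if $\vartheta=1$ and $\bar\nu$ has a finite moment of some order larger than $2$. The best rate is then comparable to $\eps$.
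\item \emph{Exact reachability, uniformly in the number of agents} (Theorem \ref{thm:exact}). Agents lying in a given ball can be brought simultaneously to individually prescribed destinations in that ball. The time needed is $O(\eps^{-1}\log\frac1\eps)$ if $\vartheta=1$, which is optimal up to the logarithm, and $O(\eps^{-2}\log^3\frac1\eps)$ if $\vartheta=0$. The constants are the same for every number of agents and for a continuum.
\end{itemize}

In finite dimension, the controllability of conservative systems goes back to Lobry \cite{Lob} and Bonnard \cite{Bon}, who rely on recurrence. Hairer \cite{Hai} derives it from the existence of an invariant probability measure. Burago, Ivanov and Novikov \cite{BIN1,BIN2} study weak controls in incompressible flows, and we take from them the idea of making reachable sets grow by isoperimetry. These works do not provide bounds independent of the dimension. Moreover, a continuous crowd is in general not recurrent, because of phase mixing. To our knowledge, neither the uniform bound nor the description of the reachable targets was known.

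Our method is of Lyapunov type, but the Lyapunov function is evaluated on \emph{sets} of configurations of $N$ agents. It is $\V(S)=-\log\pi_N(S)$, where $\pi_N$ is a Gibbs measure. The drift leaves $\V$ unchanged at every temperature, so we are free to choose a temperature at which the interaction is weak. We then show that small displacements of the agents make $\V$ decay exponentially, at a rate independent of $N$. The underlying inequality concerns enlargements in the supremum norm, which Bobkov \cite{Bob} studied for product measures. Its proof combines a one-agent estimate in the spirit of \cite{IKZ} with the approximate tensorization of entropy of Marton \cite{Mar} and Caputo, Menz and Tetali \cite{CMT}. We prove the versions that we need.

\medskip

Section \ref{sec:prel} fixes the notation and the control system. Section \ref{sec:gibbs} introduces $\V$ and establishes its decay. The main theorems are proved in Section \ref{sec:reach} and illustrated in Section \ref{sec:appl}. Appendix \ref{app:A} collects energy estimates, and Appendix \ref{app:B} proves the entropy inequality used in Section \ref{sec:gibbs}.

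\section{Preliminaries and settings}\label{sec:prel}

\subsection{Notation}
We write $x\cdot y$ for the scalar product, $\br x:=1+|x|$, and $B_R$ for the closed ball of radius $R$ centered at the origin. The Wasserstein distances of order $1$ and $2$ are $W_1$ and $W_2$ (see \cite{ags}), and $\|\mu-\nu\|$ is the total mass of $|\mu-\nu|$. For a probability measure $\pi$ and a bounded function $g\ge0$ we set $\pi(g):=\int g\d\pi$ and
\begin{equation}\label{eq:ent}
\Ent_\pi(g):=\pi(g\log g)-\pi(g)\log\pi(g)=\inf_{a>0}\int\Big(g\log\frac ga-g+a\Big)\d\pi .
\end{equation}
This functional is convex and positively homogeneous in $g$, hence subadditive. If $\rho=g\pi$ is a probability measure, $\KL(\rho|\pi):=\Ent_\pi(g)$ is its relative entropy. We recall that
\begin{equation}\label{eq:DV}
\rho(\phi)\le \KL(\rho|\pi)+\log\pi(e^\phi)
\end{equation}
for every $\rho$-integrable function $\phi$.

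\subsection{Trajectories of the control system}
Let $f$ be given by \eqref{eq:drift}, with $J$ a constant skew-symmetric matrix, and fix $\vartheta\in\{0,1\}$. For $\eps\ge0$ define
\[
\F_\eps(x,\mu):=f(x,\mu)+\{u\in E\,:\,|u|\le\eps\br x^\vartheta\}.
\]
The following assumptions are in force in the whole paper.

\begin{hypo}\label{hypo}\
\begin{enumerate}
\item $h\in C^1(\R^d)$, $\nabla h$ is Lipschitz, and $x\cdot\nabla h(x)\ge m|x|^2-M$ for some $m,M>0$;
\item $w\in C^1(\R^d\times\R^d)$ is symmetric, $\nabla w$ is Lipschitz, and $K:=\sup|\nabla_xw|<+\infty$;
\item there is a matrix $A$ such that $f(x,\mu)-Ax\in E$ for all $(x,\mu)$, and
\[E+AE+\dots+A^{d-1}E=\R^d.\]
\end{enumerate}
\end{hypo}

Item (3) holds trivially if $E=\R^d$. It also holds for Newtonian agents controlled by a force (Section \ref{sec:vlasov}). The map $\F_\eps$ is Lipschitz with convex compact images, so it belongs to the class studied in \cite{CQ}.

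We denote by $c,C$ positive constants, possibly changing from line to line, which depend only on the \emph{data}: $d,J,A,E,m,M,K,|\nabla h(0)|$ and the Lipschitz constants of $\nabla h$ and $\nabla w$. Any further dependence is indicated.

The energy of an agent inside the crowd $\mu$, and the energy of the crowd, are
\[
h_\mu(x):=h(x)+\int\big(w(x,y)-w(0,y)\big)\d\mu(y),\qquad
\En(\mu):=\int h\d\mu+\frac12\iint w\d\mu\d\mu .
\]
Thus $f(\cdot,\mu)=J\nabla h_\mu$. Additive constants do not affect $f$, so we take $w(0,0)=0$ and fix $h(0)$ so large that, for all $x$ and $\mu$,
\begin{equation}\label{eq:coercive}
\begin{gathered}
c\br x^2\le h(x),\,h_\mu(x)\le C\br x^2,\qquad x\cdot\nabla h_\mu(x)\ge c|x|^2-C,\qquad|\nabla h_\mu(x)|\le C\br x,\\
c\int\br x^2\d\mu\le\En(\mu)\le C\int\br x^2\d\mu .
\end{gathered}
\end{equation}
Moreover, $f(x,\mu)-f(x,\nu)\in E$ and
\begin{equation}\label{eq:fmu}
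|f(x,\mu)-f(x,\nu)|\le C\min\{W_1(\mu,\nu),\|\mu-\nu\|\}.
\end{equation}

\begin{definition}[Admissible trajectories and motions]
Let $I=[0,T]$ or $I=[0,+\infty)$.
\begin{enumerate}
\item A locally absolutely continuous curve $(\mu_t)_{t\in I}$ in $\prob_2(\R^d)$ is \emph{$\eps$-admissible} if it is a distributional solution of \eqref{eq:macro} for some Borel field such that $v_t(x)\in\F_\eps(x,\mu_t)$ for a.e.\ $t$ and $\mu_t$-a.e.\ $x$.
\item An \emph{$\eps$-motion} on a probability space $(\Omega,\PP)$ is a measurable map $X:\Omega\to C(I;\R^d)$, with $X_0\in L^2$, whose paths are almost surely locally absolutely continuous solutions of $\dot X_t\in\F_\eps(X_t,\mu_t)$. Here $\mu_t$ is the law of $X_t$. We call $\dot X_t-f(X_t,\mu_t)$ the \emph{control}.
\end{enumerate}
\end{definition}

The space $\Omega$ only serves to label the agents, and no adaptedness is involved. A system of $N$ agents corresponds to $\Omega=\{1,\dots,N\}$ with the uniform probability. The laws of an $\eps$-motion form an $\eps$-admissible trajectory: take $v_t(x)=\EE[\dot X_t\,|\,X_t=x]$ and use the convexity of $\F_\eps(x,\mu_t)$. Conversely, every $\eps$-admissible trajectory arises in this way. This follows from the superposition principle \cite[Theorem 8.2.1]{ags}, after gluing successive time intervals if $I$ is unbounded. Time reversal amounts to replacing $(J,A)$ by $(-J,-A)$, which preserves Hypothesis \ref{hypo}.

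We shall correct trajectories in the following way. By Kalman's theorem, the system $\dot x=Ax+u$, $u\in E$, is controllable in time $1$. Hence there are smooth matrix valued functions $\Xi_0,\Xi_1$ on $[0,1]$ such that the columns of $\dot\Xi_j-A\Xi_j$ lie in $E$ and
\[
\Xi_0(0)=\Xi_1(1)=\mathrm{Id},\qquad \Xi_0(1)=\Xi_1(0)=0 .
\]
We extend $\Xi_0$ by $0$ for $t\ge1$. Suppose that $\dot x=f(x,\mu_t)+u$ with $u\in E$, and let $y(t)=x(t)+\Xi_j(t)\xi$ with $\xi\in\R^d$. Then, for any curve of measures $\nu_t$,
\begin{equation}\label{eq:corr}
\dot y=f(y,\nu_t)+u',\qquad u'\in E,\qquad |u'-u|\le C|\xi|+|f(y,\mu_t)-f(y,\nu_t)| .
\end{equation}
Indeed, $u'-u=\dot\Xi_j\xi+f(x,\mu_t)-f(y,\nu_t)$, which equals $(\dot\Xi_j-A\Xi_j)\xi$ modulo $E$.

\subsection{The holding amplitude}
Let $P_E$ be the orthogonal projection on $E$. The control Hamiltonian associated with $\F_\eps$ is
\[
\Ham_\eps(\nu,p):=\int\inf_{v\in\F_\eps(x,\nu)}p(x)\cdot v\d\nu(x)=\int\Big(p(x)\cdot f(x,\nu)-\eps\br x^\vartheta|P_Ep(x)|\Big)\d\nu(x).
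\]

\begin{definition}
The \emph{holding amplitude} of $\nu\in\prob_2(\R^d)$ is
\[
\eps_*(\nu):=\inf\big\{\eps\ge0\,:\,\Ham_\eps(\nu,\nabla\phi)\le0\ \text{ for all }\phi\in C^1_c(\R^d)\big\}\in[0,+\infty].
\]
\end{definition}

\begin{lemma}\label{lem:hold}
The constant curve $\nu$ is $\eps$-admissible if and only if $\eps\ge\eps_*(\nu)$. In particular, $\eps_*(\nu)=0$ if and only if $\nu$ is stationary for the uncontrolled system.
\end{lemma}

\begin{proof}
If $\dive(v\nu)=0$ for a selection $v$ of $\F_\eps(\cdot,\nu)$, then $\Ham_\eps(\nu,\nabla\phi)\le\int\nabla\phi\cdot v\d\nu=0$. Conversely, let $\eps\ge\eps_*(\nu)$. Testing with $\pm\phi$ gives
\[
\Big|\int\nabla\phi\cdot f(x,\nu)\d\nu\Big|\le\eps\,\big\|\br x^\vartheta P_E\nabla\phi\big\|_{L^1(\nu;E)} .
\]
The Hahn--Banach theorem provides $b\in L^\infty(\nu;E)$ such that $|b|\le\eps$ and $\int\nabla\phi\cdot(f(x,\nu)+\br x^\vartheta b)\d\nu=0$ for all $\phi\in C^1_c(\R^d)$.
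\end{proof}

\section{A Lyapunov function for sets of configurations}\label{sec:gibbs}

For a configuration $z=(z_1,\dots,z_N)\in(\R^d)^N$ we set
\[
\mu^z:=\frac1N\sum_i\delta_{z_i},\qquad \mm(z):=\Big(\frac1N\sum_i\br{z_i}^2\Big)^{1/2},\qquad H_N(z):=N\En(\mu^z).
\]
Since $\nabla_iH_N(z)=\nabla h_{\mu^z}(z_i)$, the uncontrolled system of $N$ agents is $\dot z_i=J\nabla_iH_N(z)$. This field is Lipschitz and divergence free, and its flow $\Phi_t$ conserves $H_N$. Therefore $\Phi_t$ preserves the Gibbs measure
\[
\pi_N:=Z_N^{-1}e^{-\beta H_N}\d z
\]
for every $\beta>0$, where $Z_N$ is the normalizing constant. The following inequality is proved in Appendix \ref{app:B}.

\begin{proposition}[Entropy inequality]\label{prop:ent}
There exist $\beta,\kappa>0$, depending only on the data, such that for every $N\ge1$ and every bounded Lipschitz function $g\ge0$ on $(\R^d)^N$,
\[
\kappa\Ent_{\pi_N}(g)\le\int\sum_{i=1}^N\Big(|\nabla_ig|+(z_i\cdot\nabla_ig)_+\Big)\d\pi_N .
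\]
\end{proposition}

From now on, $\beta$ and $\kappa$ are those of Proposition \ref{prop:ent}.

\begin{definition}
Let $r\ge0$. A configuration $z'$ is an \emph{$r$-move} of $z$ if
\[
z_i'=\theta_iz_i+v_i,\qquad e^{-r}\le\theta_i\le1,\quad|v_i|\le r,\qquad i=1,\dots,N.
\]
For a compact set $S\subset(\R^d)^N$, we denote by $S^r$ the compact set of all $r$-moves of points of $S$, and we put $\V(S):=-\log\pi_N(S)$.
\end{definition}

\begin{theorem}[Exponential decay]\label{thm:decay}
For all $N\ge1$, $r\ge0$, $t\in\R$ and every compact set $S$,
\[
\V(\Phi_t(S))=\V(S),\qquad \V(S^r)\le e^{-\kappa r}\,\V(S).
\]
\end{theorem}

\begin{proof}
The equality is the invariance of $\pi_N$. For the inequality we may assume $\pi_N(S)>0$. Let $D(z):=\min\{r\ge0:z\in S^r\}$, so that $S^r=\{D\le r\}$. An $r$-move followed by an $r'$-move is an $(r+r')$-move. Hence $D(z')\le D(z)+r$ whenever $z'$ is an $r$-move of $z$, and in particular $D$ is Lipschitz.

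Let $z$ be a point where $D$ is differentiable. Choose $v_i$ of length $r$ in the direction of $\nabla_iD(z)$. Choose $\theta_i=e^{-r}$ if $z_i\cdot\nabla_iD(z)<0$, and $\theta_i=1$ otherwise. Letting $r\to0$, we obtain
\[
\sum_i\Big(|\nabla_iD|+(-z_i\cdot\nabla_iD)_+\Big)\le1 .
\]
Set $p(r):=\pi_N(S^r)\in(0,1)$ and $g_\eta:=(1-(D-r)_+/\eta)_+$. Almost everywhere, $\nabla g_\eta=-\eta^{-1}\mathbf 1_{\{r<D<r+\eta\}}\nabla D$. Proposition \ref{prop:ent} thus gives
\[
\kappa\Ent_{\pi_N}(g_\eta)\le\frac{p(r+\eta)-p(r)}\eta .
\]
As $\eta\to0$, $g_\eta$ tends to the indicator function of $S^r$. So $p'\ge\kappa\,p\log(1/p)$ almost everywhere. The function $\log\log(1/p)$ is therefore nonincreasing, with derivative at most $-\kappa$ almost everywhere. The conclusion follows by integration.
\end{proof}

\section{Reachability through weak controls}\label{sec:reach}

\subsection{Exact reachability}
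We call \emph{step of size $r$} from $z$ the passage from $z$ to an $r$-move of $\Phi_1(z)$. Small steps can be performed with small controls.

\begin{lemma}\label{lem:step}
There is $r_0\in(0,1]$, depending only on the data, such that every step of size $r\le r_0$ from $z$ is realized on $[0,1]$ by a solution of $\dot y_i=f(y_i,\mu^y)+u_i$, $u_i\in E$, with
\begin{equation}\label{eq:step}
|u_i(t)|\le Cr\big(\br{z_i}+\mm(z)\big),\qquad \br{y_i(t)}\ge c\br{z_i}.
\end{equation}
In particular, if $\vartheta=1$, $\eps\le1$ and $r\,\mm(z)\le c\,\eps$, the step is realized by an $\eps$-motion.
\end{lemma}

\begin{proof}
Let $z(t):=\Phi_t(z)$. By \eqref{eq:coercive} and Gr\"onwall's lemma, $c\br{z_i}\le\br{z_i(t)}\le C\br{z_i}$ on $[0,1]$. If $z'$ is the endpoint of the step, then $\xi_i:=z_i'-z_i(1)$ satisfies $|\xi_i|\le Cr\br{z_i}$. Take $y_i(t):=z_i(t)+\Xi_1(t)\xi_i$. Then $W_1(\mu^{y(t)},\mu^{z(t)})\le Cr\,\mm(z)$, and \eqref{eq:step} follows from \eqref{eq:fmu} and \eqref{eq:corr} if $r_0$ is small. For the last assertion, note that $\br{z_i}+\mm(z)\le2\mm(z)\br{z_i}$.
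\end{proof}

We first obtain a time which depends on $N$, but only through $\log N$.

\begin{proposition}\label{prop:N}
Let $R\ge1$, $0<\eps\le\frac12$, $N\ge1$ and $\ell:=\log(N/\eps)$. Any two configurations $z^0,z^1\in(B_R)^N$ are joined by an $\eps$-motion of $N$ agents in any time
\[
T\ge C_R\,\ell/\eps\quad\text{if }\vartheta=1,\qquad\qquad T\ge C_R\,\ell^3/\eps^2\quad\text{if }\vartheta=0,
\]
where $C_R$ depends only on $R$ and the data.
\end{proposition}

\begin{proof}
In this proof the constants may depend on $R$. We construct a compact set $S^+$ with $\pi_N(S^+)>\frac12$, all of whose points are reached from $z^0$ at the same time $n^+$, which is of the stated order. This is sufficient. Indeed, time reversal gives a compact set $S^-$ with $\pi_N(S^-)>\frac12$, from every point of which $z^1$ is reached in a time $n^-$ of the same order. For $T\ge n^++n^-$, the sets $\Phi_{T-n^+-n^-}(S^+)$ and $S^-$ both have measure larger than $\frac12$, so they intersect.

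\smallskip
\emph{The case $\vartheta=1$.} Let $S_0$ be the set of endpoints of the steps of size $c\eps$ from $z^0$, with $c$ so small that Lemma \ref{lem:step} applies. It contains a product of $N$ balls of radius $c\eps$. By \eqref{eq:coercive}, $H_N\le CN$ on $S_0$ and $Z_N\le C^N$. Therefore
\[
\V(S_0)\le s_0:=CN\log(1/\eps),
\]
and we may assume $s_0\ge1$. Put $s_j:=2^{-j}s_0$ and $\Lambda_j:=(1+s_j/N)^{1/2}$.

Suppose that $S_j$ is compact, $\V(S_j)\le s_j$ and $s_j\ge\frac12$. By \eqref{eq:coercive} we have $\int e^{\beta H_N/2}\d\pi_N\le C^N$. Hence, for a large constant $C_1$,
\[
\pi_N\big(H_N>C_1N\Lambda_j^2\big)\le C^Ne^{-\beta C_1(N+s_j)/2}\le\tfrac12e^{-s_j}.
\]
So the set $S_j':=S_j\cap\{H_N\le C_1N\Lambda_j^2\}$ satisfies $\V(S_j')\le s_j+\log2\le3s_j$.

Define $S_{j+1}$ by applying $n_j$ times to $S_j'$ the operation $S\mapsto(\Phi_1(S))^{r_j}$, where
\[
n_j:=\lceil C_2\Lambda_j/\eps\rceil,\qquad r_j:=\frac{\log6}{\kappa\,n_j},
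\]
and $C_2$ is large enough that $r_j\le r_0$. Theorem \ref{thm:decay} gives $\V(S_{j+1})\le3s_j/6=s_{j+1}$. The sizes of these $n_j$ steps add up to $\kappa^{-1}\log6$. By \eqref{eq:A1}, all the configurations involved satisfy $\mm\le C\Lambda_j$, with $C$ independent of $C_2$. If $C_2$ is large, Lemma \ref{lem:step} thus shows that every point of $S_{j+1}$ is reached from $S_j$ by an $\eps$-motion of duration $n_j$.

We stop at the first index $j_*$ with $s_{j_*}<\frac12$ and set $S^+:=S_{j_*}$. Then $\pi_N(S^+)>e^{-1/2}>\frac12$. Moreover, $j_*\le\log_2s_0+2\le C\ell$ and
\[
\sum_{j<j_*}\Lambda_j\le j_*+C\sqrt{s_0/N}\le C\ell .
\]
The total time is $n^+=1+\sum_{j<j_*}n_j\le C\ell/\eps$.

\smallskip
\emph{The case $\vartheta=0$.} Perform the same construction with a parameter $\delta\in(0,\frac12]$ in place of $\eps$, and let $\ell':=\log(N/\delta)$. Consider one of the resulting chains of steps from $z^0$ to a point of $S^+$. It has at most $C\ell'/\delta$ steps. Each has size at most $C\delta$, the sizes add up to at most $C\ell'$, and $\mm\le C\ell'$ along the chain.

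Let $\varrho$ be the largest value of $\br{z_i}$ over all agents and all configurations of the chain. Summing \eqref{eq:A2} and using \eqref{eq:coercive}, we get
\[
\varrho^2\le C\big(1+\ell'^2/\delta+\ell'\varrho\big),\qquad\text{hence}\qquad\varrho\le C\ell'/\sqrt\delta .
\]
By \eqref{eq:step}, all the controls are bounded by $C\delta\varrho\le C\sqrt\delta\,\ell'$. Take $\delta:=c_0\eps^2/\ell^2$. Then $\ell'\le4\ell+\log(1/c_0)$, so this bound is at most $\eps$ if the constant $c_0$ is small. Finally, $n^+\le C\ell'/\delta\le C\ell^3/\eps^2$.
\end{proof}

To remove the dependence on $N$, we gather the agents in a number of groups which is polynomial in $1/\eps$.

\begin{theorem}[Exact reachability]\label{thm:exact}
Assume Hypothesis \ref{hypo}. For every $R\ge1$ there is $C_R$, depending only on $R$ and the data, with the following property. Let $(\Omega,\PP)$ be either atomless, or finite with the uniform probability. Let $X^0,X^1:\Omega\to B_R$ be measurable, let $0<\eps\le\frac12$, and let
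\[
T\ge\frac{C_R}{\eps}\log\frac1\eps\quad\text{if }\vartheta=1,\qquad\qquad
T\ge\frac{C_R}{\eps^2}\log^3\frac1\eps\quad\text{if }\vartheta=0 .
\]
Then there is an $\eps$-motion on $\Omega$ with $X_0=X^0$ and $X_T=X^1$. In particular, any two probability measures supported in $B_R$ are joined in time $T$ by an $\eps$-admissible trajectory.
\end{theorem}

\begin{proof}
By time reversal and concatenation, it is enough to treat $X^1\equiv0$. Let $\delta:=c_0\eps$, with $c_0$ small. Partition $B_R$ into $L\le(CR/\delta)^d$ Borel cells of diameter at most $\delta$, and let $N_0:=\lceil L/\delta\rceil$. For $N\le4N_0$ we have $\log(4N/\eps)\le C_R\log(1/\eps)$. In particular, Proposition \ref{prop:N} gives the result if $\Omega$ has at most $N_0$ points.

Otherwise, choose $q\in[\frac1{2N_0},\frac1{N_0}]$, and take it to be a multiple of $1/|\Omega|$ if $\Omega$ is finite. Cut the preimage under $X^0$ of each cell into pieces of probability $q$ and at most one piece of smaller probability. Let $\Omega_1,\dots,\Omega_N$ be all the pieces and $p_i:=\PP(\Omega_i)$. Then $1\le Nq\le1+Lq\le1+\delta$. Hence $N\le4N_0$ and
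\begin{equation}\label{eq:masses}
\sum_i\Big|p_i-\frac1N\Big|\le\sum_i(q-p_i)+N\Big(q-\frac1N\Big)=2(Nq-1)\le2\delta .
\end{equation}
Pick $z_i^0$ in the cell containing $X^0(\Omega_i)$. By Proposition \ref{prop:N}, there is an $\eps/4$-motion $z(\cdot)$ of $N$ agents of equal mass which joins $z^0$ to $(0,\dots,0)$ in time $T\ge1$. Define
\[
X_t:=z_i(t)+\Xi_0(t)(X^0-z^0_i)\qquad\text{on }\Omega_i .
\]
Then $X_0=X^0$ and $X_T=0$. The law $\mu_t$ of $X_t$ is at $W_1$-distance at most $C\delta$ from $\sum_ip_i\delta_{z_i(t)}$. By \eqref{eq:fmu} and \eqref{eq:masses}, it follows that $|f(\cdot,\mu_t)-f(\cdot,\mu^{z(t)})|\le C\delta$. By \eqref{eq:corr}, the control of $X$ lies in $E$, and on $\Omega_i$ its norm is at most $\frac\eps4\br{z_i(t)}^\vartheta+C\delta$. This is at most $\eps\br{X_t}^\vartheta$ if $c_0$ is small.
\end{proof}

\begin{remark}
By \eqref{eq:A4}, joining $\mu_0$ to $\mu_1$ requires a time at least $c\,\eps^{-1}|\log(\En(\mu_1)/\En(\mu_0))|$. So Theorem \ref{thm:exact} is optimal up to the logarithm for $\vartheta=1$. For $\vartheta=0$, we do not know the optimal power of $1/\eps$, which lies between $1$ and $2$.
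\end{remark}

\subsection{Asymptotic reachability}
Following \cite{CQ}, we call $\bar\nu\in\prob_2(\R^d)$ \emph{strongly asymptotically reachable} for $\F_\eps$ if every $\mu_0\in\prob_2(\R^d)$ is the initial state of an $\eps$-admissible trajectory with $W_2(\mu_t,\bar\nu)\to0$ as $t\to+\infty$.

Theorem \ref{thm:exact} allows us to put most of the mass exactly on the target. The remaining agents then move in an almost constant field, and the next lemma brings them to their places.

\begin{lemma}\label{lem:rdv}
Let $\bar\nu\in\prob_2(\R^d)$ and $0<\delta\le\frac12$. There are a constant $C_\delta$ and a nondecreasing function $\tau:[0,+\infty)\to\N$, with
\begin{equation}\label{eq:tau}
1\le\tau(r)\le C_\delta+C\delta^{-1}(1+r)^{1-\vartheta}\log(2+r),
\end{equation}
such that the following holds. For all $x,y\in\R^d$ and every integer $k\ge\tau(|x|)+\tau(|y|)$, there is a solution $\gamma=\gamma_{x,y,k}$ of $\dot\gamma\in\F_\delta(\gamma,\bar\nu)$ on $[0,k]$ with $\gamma(0)=x$, $\gamma(k)=y$ and
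\begin{equation}\label{eq:rdv}
|\gamma(t)|\le C_\delta\big(1+e^{-c\vartheta\delta t}|x|+|y|\big).
\end{equation}
It can be chosen as a Borel function of $(x,y)$.
\end{lemma}

\begin{proof}
Let $\bar h:=h_{\bar\nu}$, and let $\bar\Phi_t$ be the flow of $J\nabla\bar h$, which conserves $\bar h$. Apply \eqref{eq:corr} with $\Xi_1$ and $\mu_t=\nu_t=\bar\nu$. It shows that any point $x'$ can be joined in unit time to
\[
(1-\theta)\bar\Phi_1(x'),\qquad \theta:=c\,\delta\br{x'}^{\vartheta-1},
\]
by a solution of $\dot\gamma\in\F_\delta(\gamma,\bar\nu)$ along which $\br\gamma$ is comparable to $\br{x'}$. By \eqref{eq:coercive}, there is a level $h_0\ge1$, depending only on the data, such that this operation multiplies $\bar h$ by at most $1-c\theta$ whenever $\bar h(x')>h_0$.

Starting from $x$, repeat the operation as long as $\bar h>h_0$, and use the zero control afterwards. Since $\bar h$ does not increase at integer times, all the values of $\theta$ used are at least $c\delta\br x^{\vartheta-1}$. We obtain a solution $\gamma^+$ with $|\gamma^+(t)|\le C(1+e^{-c\vartheta\delta t}|x|)$. It lies in $\{\bar h\le h_0\}$ for $t\ge\tau_0(|x|)$, where
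\[
\tau_0(r):=\big\lceil C\delta^{-1}(1+r)^{1-\vartheta}\log(2+r)\big\rceil .
\]
By time reversal, there is a solution $\gamma^-$ on $[k-\tau_0(|y|),k]$ which starts in $\{\bar h\le h_0\}$, ends at $y$, and is bounded by $C\br y$.

The pair $(\bar h,0)$ satisfies Hypothesis \ref{hypo}, with constants independent of $\bar\nu$. By Proposition \ref{prop:N} with $N=1$, any two points of $\{\bar h\le h_0\}$ can be joined in a fixed integer time $T_\delta$. By Gr\"onwall's lemma, the joining curve is bounded by some $C_\delta$. Set $\tau:=\tau_0+T_\delta$. We follow $\gamma^+$ up to time $k-\tau_0(|y|)-T_\delta$, join the initial point of $\gamma^-$, and then follow $\gamma^-$. This proves \eqref{eq:rdv}.

For fixed $k$, the set of triples $(x,y,\gamma)$ satisfying the inclusion, the endpoint conditions and \eqref{eq:rdv} is closed, and its sections at fixed $(x,y)$ are compact. It therefore has a Borel selection \cite[Theorem 28.8]{Kec}.
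\end{proof}

We can now prove our main result.

\begin{theorem}[Asymptotic reachability]\label{thm:main}
Assume Hypothesis \ref{hypo}, and let $\vartheta\in\{0,1\}$, $\eps>0$ and $\bar\nu\in\prob_2(\R^d)$.
\begin{enumerate}
\item If $\eps<\eps_*(\bar\nu)$, no $\eps$-admissible trajectory converges narrowly to $\bar\nu$.
\item If $\eps>\eps_*(\bar\nu)$, then $\bar\nu$ is strongly asymptotically reachable for $\F_\eps$. Moreover, the converging trajectories can be chosen so that $\sup_{t\ge0}W_2(\mu_t,\bar\nu)\to0$ as $W_2(\mu_0,\bar\nu)\to0$.
\end{enumerate}
In particular, $\bar\nu$ is strongly asymptotically reachable for every $\eps>0$ if and only if it is stationary for the uncontrolled system.
\end{theorem}

\begin{proof}
(1) Let $(\mu_t)$ be $\eps$-admissible and converge narrowly to $\bar\nu$. For $\phi\in C^1_c(\R^d)$,
\[
\int\phi\d\mu_{t+1}-\int\phi\d\mu_t\ge\int_t^{t+1}\Ham_\eps(\mu_s,\nabla\phi)\d s .
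\]
The quantity $\Ham_\eps(\mu,\nabla\phi)$ is the integral of a bounded continuous function against $\mu\otimes\mu$. Letting $t\to+\infty$, we get $\Ham_\eps(\bar\nu,\nabla\phi)\le0$. Hence $\eps\ge\eps_*(\bar\nu)$.

\smallskip
(2) Write $\eps_*=\eps_*(\bar\nu)$ and $\delta:=\frac12\min\{\eps,1\}$. By \eqref{eq:fmu}, there is $\eta\in(0,\frac12)$ such that $|f(\cdot,\mu)-f(\cdot,\nu)|\le\frac12(\eps-\eps_*)$ whenever $\|\mu-\nu\|\le2\eta$. Consequently,
\begin{equation}\label{eq:margin}
\|\mu-\nu\|\le2\eta\quad\Longrightarrow\quad\F_\delta(x,\nu)\cup\F_{\eps_*}(x,\nu)\subset\F_\eps(x,\mu)\quad\text{for all }x .
\end{equation}
By Lemma \ref{lem:hold}, there is an $\eps_*$-motion $(Y_t)_{t\ge0}$ such that each $Y_t$ has law $\bar\nu$. We fix the law of this process. Given $\mu_0$, we realize $Y$ on an atomless space which also carries a variable $X^0$ of law $\mu_0$ with $\EE|X^0-Y_0|^2=W_2^2(\mu_0,\bar\nu)$.

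\smallskip
\emph{Step 1: the majority.} Choose $R\ge1$ such that $G:=\{|X^0|\le R,\ |Y_0|\le R\}$ has probability at least $1-\eta$. Apply Theorem \ref{thm:exact} on $G$, endowed with the conditional probability. It gives a $\delta$-motion $X$ from $X^0$ to $Y_0$ in some time $T$. Let $\tilde\mu_t$ be its laws. Outside $G$, define $X$ by $\dot X_t=f(X_t,\tilde\mu_t)$, $X_0=X^0$.

The law $\mu_t$ of $X_t$ under $\PP$ satisfies $\|\mu_t-\tilde\mu_t\|\le2\eta$. By \eqref{eq:margin}, $X$ is an $\eps$-motion on the whole space. Its final value $Z$ belongs to $L^2$ and coincides with $Y_0$ on $G$. We restart the clock from this state.

\smallskip
\emph{Step 2: the minority.} Let $k$ be any almost surely finite, integer valued random variable such that
\begin{equation}\label{eq:k}
k\ge\tau(|Z|)+\tau(|Y_k|).
\end{equation}
Define $X_t:=\gamma_{Z,Y_k,k}(t)$ on the event $\{k>t\}\setminus G$, and $X_t:=Y_t$ elsewhere. The paths of $X$ are locally absolutely continuous, and $X_0=Z$. Since $X_t=Y_t$ on $G$, its law satisfies $\|\mu_t-\bar\nu\|\le2\eta$. By \eqref{eq:margin}, $X$ is an $\eps$-motion. Moreover, \eqref{eq:rdv} gives
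\begin{equation}\label{eq:key}
W_2^2(\mu_t,\bar\nu)\le\EE|X_t-Y_t|^2\le C_\delta\,\EE\Big[\big(1+e^{-c\vartheta\delta t}|Z|^2+|Y_k|^2+|Y_t|^2\big)\mathbf 1_{\{k>t\}\setminus G}\Big].
\end{equation}
Let $\varrho:=1+\liminf_{j\to\infty}|Y_j|$, where $j$ runs over the integers. By Fatou's lemma, $\varrho\in L^2$. Let $k$ be the first integer $j\ge\tau(|Z|)+\tau(\varrho)$ such that $|Y_j|\le\varrho$. It is almost surely finite and satisfies \eqref{eq:k}. The variables $1+|Z|^2+\varrho^2+|Y_t|^2$, $t\ge0$, are uniformly integrable, because all the $Y_t$ have the same law. Since $\PP(k>t)\to0$, we conclude from \eqref{eq:key} that $W_2(\mu_t,\bar\nu)\to0$.

\smallskip
\emph{Step 3: stability.} Suppose that $\omega:=W_2(\mu_0,\bar\nu)$ is small. We omit Step 1 and take $Z:=X^0$ and $G:=\{|X^0-Y_0|^2\le\omega\}$, so that $\PP(G)\ge1-\omega$. Define $X$ as in Step 2 outside $G$, and by $X_t:=Y_t+\Xi_0(t)(X^0-Y_0)$ on $G$.

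By \eqref{eq:fmu}, $|f(\cdot,\mu_t)-f(\cdot,\bar\nu)|\le C\sqrt\omega$. Since $\max\{\delta,\eps_*\}<\eps$, \eqref{eq:corr} shows that $X$ is an $\eps$-motion for $\omega$ small. Estimate \eqref{eq:key} still holds, with an additional term $C\omega$ for $t\le1$. Hence $W_2(\mu_t,\bar\nu)\to0$ as before. Using $|Z|^2\le2|Y_0|^2+2|X^0-Y_0|^2$, we also get
\[
W_2^2(\mu_t,\bar\nu)\le C_\delta\,\omega+C_\delta\,\EE\big[(\varrho^2+|Y_0|^2+|Y_t|^2)\mathbf 1_{\Omega\setminus G}\big].
\]
The laws of $\varrho$ and $Y_t$ depend neither on $\mu_0$ nor on $t$. So the right-hand side tends to $0$ with $\omega$, uniformly in $t$.

\smallskip
The last assertion of the theorem follows from (1), (2) and Lemma \ref{lem:hold}.
\end{proof}

\subsection{The rate of attainability}
We say that $\alpha\ge0$ is an \emph{attainable rate} if from every $\mu_0\in\prob_2(\R^d)$ there starts an $\eps$-admissible trajectory such that
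\[
\sup_{t\ge0}e^{\alpha t}\,W_2(\mu_t,\bar\nu)<+\infty .
\]
We denote by $\alpha_*(\eps,\bar\nu)$ the supremum of the attainable rates.

\begin{theorem}[Optimal rate]\label{thm:rate}
Assume Hypothesis \ref{hypo}, and let $\bar\nu\in\prob_2(\R^d)$ and $\eps_*(\bar\nu)<\eps\le1$. Then $\alpha_*(\eps,\bar\nu)>0$ if and only if $\vartheta=1$ and $\int|x|^{2+s}\d\bar\nu<+\infty$ for some $s>0$. In this case
\[
c\,\frac{s}{2+s}\,\eps\le\alpha_*(\eps,\bar\nu)\le C\eps,
\]
where $c,C$ depend only on the data.
\end{theorem}

\begin{proof}
In this proof, $c',C'$ may depend on $\eps,\bar\nu,\mu_0$ and on the trajectory, but not on time.

Suppose that $\vartheta=1$ and that $\bar\nu$ has a finite moment of order $2+s$. Repeat Steps 1 and 2 of the previous proof, where now $\delta=\eps/2$. This time, let $k$ be the first integer $j$ such that $j\ge\tau(|Z|)+\tau(|Y_j|)$. By \eqref{eq:tau} and Markov's inequality,
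\[
\PP(k>j)\le\PP\big(\tau(|Z|)>j/2\big)+\PP\big(\tau(|Y_j|)>j/2\big)\le C'e^{-c\eps j}.
\]
In particular, $k$ is almost surely finite. H\"older's inequality gives
\[
\EE\big[|Y_t|^2\mathbf 1_{\{k>t\}}\big]\le C'\,\PP(k>t)^{\frac s{2+s}},\qquad
\EE\big[|Y_k|^2\mathbf 1_{\{k>t\}}\big]\le C'\sum_{j>t}\PP(k=j)^{\frac s{2+s}} .
\]
Inserting these bounds in \eqref{eq:key} proves the lower estimate for $\alpha_*$.

Conversely, let $\vartheta\in\{0,1\}$ and let $\alpha>0$ be attainable. The functional
\[
\Theta_r(\mu):=\Big(\int(|x|-r)_+^2\d\mu\Big)^{1/2}
\]
is $1$-Lipschitz for $W_2$. Let $a=C\vartheta\eps$ be as in \eqref{eq:A3}, and $b:=a+1$. A trajectory starting from $\delta_0$ is supported in $B_{e^{bt}}$ for large $t$. Hence, for large $t$,
\begin{equation}\label{eq:tail}
\Theta_{e^{bt}}(\bar\nu)\le C'e^{-\alpha t}.
\end{equation}
It follows that $\bar\nu(|x|>2r)\le r^{-2}\Theta_r(\bar\nu)^2\le C'r^{-2-2\alpha/b}$ for large $r$. So $\bar\nu$ has a finite moment of some order larger than $2$.

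Now let $\mu_0$ be proportional to $\sum_{n\ge1}n^{-2}4^{-n}\delta_{2^nx_0}$, where $|x_0|=1$. Then $\mu_0\in\prob_2(\R^d)$ and $\Theta_r(\mu_0)\ge c'/\log r$ for large $r$. Take a trajectory from $\mu_0$ with rate $\alpha$, and represent it by a motion $X$. By \eqref{eq:A3}, for large $t$,
\[
(|X_t|-e^{bt})_+\ge c\,e^{-at}\big(|X_0|-e^{(a+b+1)t}\big)_+ .
\]
Together with \eqref{eq:tail}, this gives
\[
\frac{c'e^{-at}}t\le\Theta_{e^{bt}}(\mu_t)\le\Theta_{e^{bt}}(\bar\nu)+W_2(\mu_t,\bar\nu)\le C'e^{-\alpha t}.
\]
Therefore $\alpha\le a=C\vartheta\eps$. This forces $\vartheta=1$ and proves the upper estimate.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} cannot be obtained from the criterion of \cite[Theorem 4.7]{CQ}. The two conditions given there for strong reachability require the sublevels of a continuous function on $\prob_2(\R^d)$ to be compact, or to have a bounded moment of order larger than $2$. No $W_2$-ball has either property.

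The remaining condition, which yields narrow convergence, implies that every bounded set of initial states can be steered into one fixed ball in a common time. This is impossible for $\vartheta=0$ and $\eps\le1$. To see it, apply \eqref{eq:A3} to $\mu_0=(1-R^2|x|^{-2})\delta_0+R^2|x|^{-2}\delta_x$, with $R$ large and $|x|\to+\infty$.
\end{remark}

\section{Applications}\label{sec:appl}
We illustrate the results on a second order model and on a first order one.

\subsection{The Vlasov equation with a small force}\label{sec:vlasov}
Let $x=(q,p)\in\R^n\times\R^n$ and consider
\[
\partial_t\mu_t+p\cdot\nabla_q\mu_t+\dive_p\big[(-\nabla U-\nabla w_0*\varrho_t+u_t)\,\mu_t\big]=0,\qquad|u_t(q,p)|\le\eps,
\]
where $\varrho_t$ is the $q$-marginal of $\mu_t$. Assume that $\nabla U$ is Lipschitz with $q\cdot\nabla U(q)\ge m|q|^2-M$, and that $w_0$ is even with bounded Lipschitz gradient. Hypothesis \ref{hypo} holds with
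\[
h=\tfrac12|p|^2+U(q),\quad w=w_0(q-q'),\quad J(q,p)=(p,-q),\quad A(q,p)=(p,0),\quad E=\{0\}\times\R^n .
\]
The trap may have several wells. The interaction may be, for instance, a regularized gravitational or Coulomb potential of any strength.

By Theorem \ref{thm:exact}, any two compactly supported states are joined in finite time, for every $\eps>0$. By Theorem \ref{thm:main}, every stationary solution in $\prob_2(\R^{2n})$, stable or not, is strongly asymptotically reachable for every $\eps>0$.

For a formation at rest, $\bar\nu=\varrho\otimes\delta_0$ with $\varrho\in\prob_2(\R^n)$, the threshold is explicit. Indeed,
\[
\Ham_\eps(\bar\nu,\nabla\phi)=-\int\Big(\nabla_p\phi(q,0)\cdot(\nabla U+\nabla w_0*\varrho)(q)+\eps|\nabla_p\phi(q,0)|\Big)\d\varrho(q),
\]
and $\nabla_p\phi(\cdot,0)$ can be any smooth compactly supported field. Hence
\[
\eps_*(\varrho\otimes\delta_0)=\|\nabla U+\nabla w_0*\varrho\|_{L^\infty(\varrho)} .
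\]
Thus a formation can be assembled from every initial state as soon as the available force exceeds the residual force inside the formation, however large the forces met on the way.

\subsection{A rotating crowd with a Gaussian target}
Let $d=2$, let $J$ be a rotation by a right angle, and let $B$ be a matrix with $\xi\cdot B\xi<0$ for $\xi\ne0$. Consider
\begin{equation}\label{eq:rot}
\dot x=Jx+B\int y\d\mu_t(y)+u,\qquad|u|\le\eps,
\end{equation}
and the target $\bar\nu$ with density proportional to $e^{-|x|^2}$. For $\eps=0$ this is the example of \cite[Section 5.2]{CQ}. In that case a Dirac mass remains a Dirac mass, so $\bar\nu$ is not asymptotically reachable, contrary to what is stated there. We show that it is strongly asymptotically reachable for every $\eps>0$.

Take $h=\frac12|x|^2$, $w=0$, $E=\R^2$ and $\vartheta=0$. Then $\eps_*(\bar\nu)=0$. From any initial law, Theorem \ref{thm:main} gives a motion with $\dot X_t=JX_t+u_t$ and $|u_t|\le\eps$, whose laws tend to $\bar\nu$ in $W_2$. In particular, $\EE X_t\to0$. Let $\xi$ solve
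\[
\dot\xi=(J+B)\xi+B\,\EE X_t,\qquad\xi(0)=0 .
\]
The symmetric part of $J+B$ is negative definite, so $\xi(t)\to0$. The process $X_t+\xi(t)$ solves \eqref{eq:rot} with the same control, and its laws tend to $\bar\nu$ in $W_2$.

\appendix

\section{A priori estimates}\label{app:A}

\begin{lemma}
Let $r\le1$, and let $z'$ be the endpoint of a step of size $r$ from $z$. Then
\begin{align}
\sqrt{H_N(z')/N}&\le\sqrt{H_N(z)/N}+Cr,\label{eq:A1}\\
h_{\mu^{z'}}(z_i')&\le h_{\mu^z}(z_i)+C\,\mm(z)+Cr\br{z_i},\qquad i=1,\dots,N.\label{eq:A2}
\end{align}
\end{lemma}

\begin{proof}
Write $\hat z:=\Phi_1(z)$ and $z_i'=\theta_i\hat z_i+v_i$. Join $z$ to $z'$ by three consecutive curves $\zeta$, each parametrized by $t\in[0,1]$:
\[
\zeta(t)=\Phi_t(z),\qquad\zeta_i(t)=\theta_i^{\,t}\hat z_i,\qquad\zeta_i(t)=\theta_i\hat z_i+tv_i .
\]
Along all of them, $\br{\zeta_i}+|\dot\zeta_i|\le C\br{z_i}$. Consider the quantity $\nabla_iH_N(\zeta)\cdot\dot\zeta_i$. It vanishes on the first curve. On the second it equals $(\log\theta_i)\,\zeta_i\cdot\nabla h_{\mu^\zeta}(\zeta_i)$, which is at most $Cr$ by \eqref{eq:coercive}. On the third it is at most $Cr\br{z_i}$.

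Summing over $i$, we obtain
\[
H_N(z')/N\le H_N(z)/N+Cr\,\mm(z)\le H_N(z)/N+Cr\sqrt{H_N(z)/N},
\]
which implies \eqref{eq:A1}. Estimate \eqref{eq:A2} follows by integrating
\[
\frac{\mathrm d}{\mathrm dt}h_{\mu^\zeta}(\zeta_i)\le\nabla_iH_N(\zeta)\cdot\dot\zeta_i+\frac{2K}N\sum_j|\dot\zeta_j|
\]
along the three curves.
\end{proof}

\begin{lemma}
Let $\eps\le1$, and let $X$ be an $\eps$-motion with laws $\mu_t$. With $a:=C\vartheta\eps$, we have almost surely
\begin{equation}\label{eq:A3}
c\,e^{-at}|X_0|-C(1+t)\le|X_t|\le Ce^{at}\big(\br{X_0}+t\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:A4}
|\log\En(\mu_t)-\log\En(\mu_0)|\le C\eps t .
\end{equation}
\end{lemma}

\begin{proof}
Since $\nabla h\cdot J\nabla h=0$ and the interaction force is bounded, $|\frac{\mathrm d}{\mathrm dt}h(X_t)|\le C\br{X_t}(1+\eps\br{X_t}^\vartheta)$. Thus
\[
\Big|\frac{\mathrm d}{\mathrm dt}\sqrt{h(X_t)}\Big|\le C+a\sqrt{h(X_t)},
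\]
and \eqref{eq:A3} follows from Gr\"onwall's lemma and \eqref{eq:coercive}. If $u_t$ is the control, then $\frac{\mathrm d}{\mathrm dt}\En(\mu_t)=\EE[\nabla h_{\mu_t}(X_t)\cdot u_t]$. This is bounded in absolute value by $C\eps\,\En(\mu_t)$, which gives \eqref{eq:A4}.
\end{proof}

\section{Proof of the entropy inequality}\label{app:B}

We start with a single agent. The proof combines a weighted bound obtained by integration by parts with the Euclidean Sobolev inequality, as in \cite{IKZ}.

\begin{lemma}\label{lem:one}
Let $\nu=e^{-Q}\d x$ be a probability measure on $\R^d$, with $Q\in C^1(\R^d)$ and
\[
|Q(x)|\le C_0\br x^2,\qquad|\nabla Q(x)|\le C_0\br x,\qquad x\cdot\nabla Q(x)\ge C_0^{-1}|x|^2-C_0 .
\]
There is $C$, depending only on $d$ and $C_0$, such that every bounded Lipschitz $g\ge0$ satisfies
\[
\Ent_\nu(g)\le C\,\mathcal I(g),\qquad\text{where}\quad\mathcal I(g):=\int\big(|\nabla g|+(x\cdot\nabla g)_+\big)\d\nu .
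\]
\end{lemma}

\begin{proof}
Let $\phi\ge0$ be bounded and Lipschitz. Since $Q$ grows quadratically, we may integrate by parts:
\[
\int(b\cdot\nabla Q-\dive b)\,\phi\d\nu=\int b\cdot\nabla\phi\d\nu\qquad\text{for }b(x)=\frac{x}{\sqrt{1+|x|^2}}\text{ and for }b(x)=x .
\]
For a radius $R$ depending only on $d$ and $C_0$, these two choices give respectively
\begin{align}
\int\phi\d\nu&\le\int|\nabla\phi|\d\nu+C\int_{B_R}\phi\d\nu,\label{eq:B1}\\
\int\br x^2\phi\d\nu&\le C\int\big((x\cdot\nabla\phi)_++\phi\big)\d\nu .\label{eq:B2}
\end{align}
Let $a$ be the Lebesgue mean of $g$ over $B_R$. On this ball the density of $\nu$ is comparable to $1$. So \eqref{eq:B1} with $\phi=|g-a|$, and the $L^1$ Poincar\'e inequality on $B_R$, yield
\begin{equation}\label{eq:B3}
\int|g-a|\d\nu\le C\,\mathcal I(g).
\end{equation}

Next, every probability density $\psi\in W^{1,1}(\R^d)$ satisfies, by the inequalities of Jensen and Sobolev,
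\[
\int\psi\log\psi\d x\le d\log\|\psi\|_{L^{d/(d-1)}}\le C\|\nabla\psi\|_{L^1},
\]
with the $L^\infty$ norm if $d=1$. Applying this to $\psi=\phi e^{-Q}/\nu(\phi)$, we find
\[
\Ent_\nu(\phi)\le C\int\big(|\nabla\phi|+\br x^2\phi\big)\d\nu .
\]
For $\phi=(g-a)_+$, the right-hand side is at most $C\mathcal I(g)$, by \eqref{eq:B2} and \eqref{eq:B3}. On the other hand, \eqref{eq:ent} and \eqref{eq:B3} give
\[
\Ent_\nu(\min\{g,a\})\le\int(a-g)_+\d\nu\le C\mathcal I(g).
\]
Since $g=(g-a)_++\min\{g,a\}$, we conclude by subadditivity.
\end{proof}

Let $\pi_{i,z}$ be the conditional law of $z_i$ under $\pi_N$, given the other variables. In $\Ent_{\pi_{i,z}}(g)$, the function $g$ is regarded as a function of $z_i$ alone. For finite state spaces, inequalities of the following kind are proved in \cite{CMT,Mar}. Our argument is close to that of \cite{Mar}, with the required concentration estimate obtained by a continuity method.

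\begin{lemma}\label{lem:tens}
There is $\beta\in(0,1]$, depending only on the data, such that for all $N\ge1$ and all bounded Borel functions $g\ge0$,
\begin{equation}\label{eq:tens}
\Ent_{\pi_N}(g)\le3\sum_{i=1}^N\int\Ent_{\pi_{i,z}}(g)\d\pi_N(z).
\end{equation}
\end{lemma}

\begin{proof}
The only properties of $w$ used below are that it is symmetric and $K$-Lipschitz in each variable. They are preserved by truncation. By dominated convergence, we may therefore assume that $w$ is bounded, and consider only functions $g$ which are bounded away from $0$.

\smallskip
\emph{Step 1: a family of constants.} For $s\in[0,1]$, consider the Gibbs measure with interaction $sw$. Let $\mathcal G_s$ be the family of its conditional laws of $(z_j,\dots,z_N)$, for all $1\le j\le N$ and all values of $z_1,\dots,z_{j-1}$. We keep the notation $\pi_{i,z}$ for its one-agent conditional laws. For $\pi\in\mathcal G_s$, put
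\[
\mathcal D_\pi(g):=\sum_i\int\Ent_{\pi_{i,z}}(g)\d\pi,
\]
the sum being over the variables which have not been fixed. Let $\Gamma(s)$ be the least constant such that $\Ent_\pi(g)\le\Gamma(s)\mathcal D_\pi(g)$ for all $\pi\in\mathcal G_s$ and all $g$.

Entropy is subadditive for product measures \cite[Chapter 4]{BLM}, so $\Gamma(0)\le1$. Corresponding members of $\mathcal G_s$ and $\mathcal G_{s'}$ have a relative density between $e^{-\sigma}$ and $e^{\sigma}$, where $\sigma:=\beta N\|w\|_\infty|s-s'|$. We now use the argument of Holley and Stroock \cite{HS}. By \eqref{eq:ent}, both $\Ent_\pi(g)$ and each term of $\mathcal D_\pi(g)$ are infima of $\pi$-integrals of nonnegative functions, over classes which do not depend on $\pi$. For the $i$-th term, one lets $a$ depend on the variables other than $z_i$. Hence $\Gamma(s')\le e^{2\sigma}\Gamma(s)$, and $\Gamma$ is finite and continuous. We shall prove that
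\begin{equation}\label{eq:boot}
\Gamma(s)\le2+\tfrac1{10}\Gamma(s)^2,\qquad s\in[0,1].
\end{equation}
This excludes the value $3$. By continuity $\Gamma(1)<3$, which implies \eqref{eq:tens}.

\smallskip
\emph{Step 2: choice of $\beta$.} Let $\lambda$ be the probability measure proportional to $e^{-\beta h}\d y$, and set
\[
\omega(y):=\beta K|y|,\qquad b(y):=4e^{\omega(y)}\big(\omega(y)+2\lambda(\omega e^\omega)\big).
\]
By \eqref{eq:coercive}, the law of $\sqrt\beta\,y$ under $\lambda$ has a density bounded by $Ce^{-c|\cdot|^2}$, uniformly in $\beta\le1$. Since $\omega=\sqrt\beta K|\sqrt\beta\,y|$, we can fix $\beta$ so small that
\begin{equation}\label{eq:beta}
\lambda(e^\omega)\le2,\qquad\lambda(e^\omega b^2)\le\tfrac1{10}.
\end{equation}
The density of $\pi_{i,z}$ with respect to $\lambda$ at the point $y$ is $k_{i,y}(z):=e^{-\psi(y)}/\lambda(e^{-\psi})$, where
\[
\psi(y)=\frac{\beta s}N\Big(\sum_{j\ne i}\big(w(y,z_j)-w(0,z_j)\big)+\frac12\big(w(y,y)-w(0,0)\big)\Big).
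\]
We have $|\psi|\le\omega$, and therefore
\begin{equation}\label{eq:kbounds}
\tfrac12e^{-\omega(y)}\le k_{i,y}\le2e^{\omega(y)}.
\end{equation}
Changing one variable $z_j$ changes $\psi$ by at most $2\omega/N$. Along the segment joining the two functions $\psi$, the bounds \eqref{eq:kbounds} remain valid, and the derivative of $\log k_{i,y}$ is at most $\frac2N(\omega(y)+2\lambda(\omega e^\omega))$ in absolute value. So the oscillation of $k_{i,y}$ in each variable is at most $b(y)/N$.

\smallskip
\emph{Step 3: concentration.} Let $\pi\in\mathcal G_s$ and $k=k_{i,y}$. A function $\phi$ with oscillation at most $\sigma$ satisfies $\Ent_\nu(e^{t\phi})\le\frac18t^2\sigma^2\nu(e^{t\phi})$ for every probability measure $\nu$ (see \cite[Section 6.1]{BLM}). By the definition of $\Gamma(s)$, it follows that
\[
\Ent_\pi(e^{tk})\le\frac{\Gamma(s)\,b(y)^2}{8N}\,t^2\,\pi(e^{tk}),\qquad t\in\R .
\]
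The derivative of $t^{-1}\log\pi(e^{tk})$ is $\Ent_\pi(e^{tk})/(t^2\pi(e^{tk}))$. Integrating it, as in Herbst's argument, we get $\log\pi(e^{t(k-\pi(k))})\le\Gamma(s)b(y)^2t^2/(8N)$. Using \eqref{eq:DV} and optimizing in $t$, we obtain, for every probability measure $\rho$ with bounded density with respect to $\pi$,
\begin{equation}\label{eq:conc}
|\rho(k_{i,y})-\pi(k_{i,y})|^2\le\frac{\Gamma(s)\,b(y)^2}{2N}\KL(\rho|\pi).
\end{equation}

\smallskip
\emph{Step 4: proof of \eqref{eq:boot}.} Let $\pi\in\mathcal G_s$. By homogeneity, we may assume that $\rho:=g\pi$ is a probability measure. Let $\rho_{i,z}$ be its one-agent conditional laws. Let $\rho^i$ and $\pi^i$ be the conditional laws of $(z_i,\dots,z_N)$ given the preceding variables, under $\rho$ and $\pi$. Note that $\pi^i\in\mathcal G_s$. Define three probability measures on $\R^d$, depending on the preceding variables, by
\[
\nu_i:=\int\rho_{i,z}\d\rho^i,\qquad\nu_i':=\int\pi_{i,z}\d\rho^i,\qquad\nu_i'':=\int\pi_{i,z}\d\pi^i .
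\]
Then $\nu_i$ and $\nu_i''$ are the laws of $z_i$ under $\rho^i$ and $\pi^i$. The chain rule for relative entropy gives
\[
\KL(\rho|\pi)=\sum_i\int\KL(\nu_i|\nu_i'')\d\rho,\qquad\int\KL(\rho^i|\pi^i)\d\rho\le\KL(\rho|\pi),
\]
and its joint convexity gives
\[
\sum_i\int\KL(\nu_i|\nu_i')\d\rho\le\sum_i\int\KL(\rho_{i,z}|\pi_{i,z})\d\rho=\mathcal D_\pi(g).
\]
Let $q_i$ be the density of $\nu_i'$ with respect to $\nu_i''$. By \eqref{eq:DV},
\begin{align*}
\KL(\nu_i|\nu_i'')=\KL(\nu_i|\nu_i')+\nu_i(\log q_i)&\le2\KL(\nu_i|\nu_i')+\log\nu_i'(q_i)\\
&\le2\KL(\nu_i|\nu_i')+\int(q_i-1)^2\d\nu_i'' .
\end{align*}
By \eqref{eq:conc} applied to $\rho^i$ and $\pi^i$, together with \eqref{eq:kbounds} and \eqref{eq:beta},
\[
\int(q_i-1)^2\d\nu_i''=\int\frac{|\rho^i(k_{i,y})-\pi^i(k_{i,y})|^2}{\pi^i(k_{i,y})}\d\lambda(y)\le\frac{\Gamma(s)}{10N}\KL(\rho^i|\pi^i).
\]
We integrate with respect to $\rho$ and sum over at most $N$ indices, to find
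\[
\Ent_\pi(g)\le2\mathcal D_\pi(g)+\tfrac1{10}\Gamma(s)\Ent_\pi(g)\le\big(2+\tfrac1{10}\Gamma(s)^2\big)\mathcal D_\pi(g).
\]
This proves \eqref{eq:boot}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ent}]
Fix $\beta$ as in Lemma \ref{lem:tens}. The measure $\pi_{i,z}$ is proportional to $e^{-\beta h-\psi}\d y$, where $\psi\in C^1(\R^d)$, $\psi(0)=0$ and $|\nabla\psi|\le\beta K$. It therefore satisfies the assumptions of Lemma \ref{lem:one}, with $C_0$ independent of $N$, $i$ and $z$. Applying that lemma to each term of \eqref{eq:tens} gives the result.
\end{proof}

\end{document}
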